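# A DIFFERENTIABLE FUNCTION ON WHICH BFGS WITH BISECTION ALMOST SURELY BREAKS DOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Armijo–Wolfe bisection line search of Lewis and Overton terminates on semi-algebraic functions. We show that random initialization does not extend this guarantee to locally Lipschitz functions. For any line search parameters $0<c_1<c_2<1$ with $c_1<1/2$, we construct a locally Lipschitz, everywhere differentiable function of one variable on which BFGS, from almost every initial point and inverse Hessian approximation, enters a line search that never ends. The function is $C^\infty$ outside a compact null set and has only one Clarke stationary point, and gradient descent with a suitable constant step minimizes it at a linear rate. The main tool concerns a single line search: for every distribution of the initial step, there are differentiable 1-Lipschitz functions on which the search fails with probability arbitrarily close to one. We also show that replacing midpoints by uniformly random points restores almost sure termination for locally Lipschitz functions, though not for all absolutely continuous ones.

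**Key words.** BFGS, nonsmooth, line search, Wolfe conditions, random initialization, simultaneous Diophantine approximation

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

This paper asks whether the BFGS method with an inexact line search, started at random on a locally Lipschitz function, is almost surely able to compute its iterates.

For smooth convex functions with bounded level sets, the convergence of BFGS with Armijo–Wolfe steps goes back to Powell [Pow76]. In the nonsmooth case, even finding such a step needs an argument. Lewis and Overton [LO08, LO13] use doubling followed by bisection, in the tradition of Mifflin [Mif77] and Lemaréchal [Lem81]. They prove that for an absolutely continuous function the brackets contain sets of acceptable steps of positive measure. To prove that such a step is actually found, they assume more, for instance semi-algebraicity. For general locally Lipschitz functions, the introduction of [LO08] takes the view that the method is well defined provided it avoids points of nondifferentiability, and relies on random initialization to avoid them.

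Bisection is known to fail for specially chosen data. A convex example in [LO08, Section 2.2] has a kink at every trial point. For related bisection procedures, Kong and Lewis [KL22] point out oscillatory Lipschitz counterexamples, and Gebken [Geb23] gives a semismooth one. Each of these examples is built around one sequence of trial points, known in advance, and so says nothing about a random start. Xie [Xie26] constructs convex functions on which BFGS, from particular initial data, converges to a nonstationary point; along those runs every line search terminates. For pathological Lipschitz examples involving the subgradient method, see [DD20].

We show that the line search can fail for almost all initial data, with no points of nondifferentiability present. Our function $f:\mathbf R\to\mathbf R$ satisfies

$$
0<m\le \frac{f'(x)}{x-x_*}\le M\qquad (x\ne x_*). \tag{1.1}
$$

Thus $f$ is locally Lipschitz and coercive, and $x_*$ is its only Clarke stationary point. It is also easy to minimize: the step $x\mapsto x-f'(x)/M$ multiplies the distance to $x_*$ by at most $1-m/M$. Necessarily, $f$ is neither $C^1$ nor semi-algebraic. The first assertion of [LO08, Conjecture 7.1] is that randomly initialized BFGS almost surely generates infinitely many iterates. Our example shows that, without the semi-algebraic hypothesis, the line search alone can make this probability zero.

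In Section 2 we define a class of bracketing rules that includes bisection. In Section 3 we defeat any one of them, with probability at least $1-\epsilon$, for an arbitrary given distribution of the initial step. In Section 4 we deduce the almost sure breakdown of BFGS when $0<c_1<1/2$. For $c_1=0$, the value used in the experiments of [LO08], we obtain probability $1-\epsilon$. In Section 5 we examine what randomization can achieve, and Section 6 lists open questions.

The idea of the construction is as follows. If the initial step is $\tau$, the first $k$ trial points have the form $\tau d$, with $d$ in a finite set. By Dirichlet's approximation theorem, there is a large frequency $\xi$ for which the phase of $\xi\ln t$ is nearly the same at all these points. This way of aligning logarithms is classical in the theory of Dirichlet series [Tit86, Chapter VIII]. Here it gives each run a label that persists from one trial to the next. A function oscillating at frequency $\xi$ can steer runs with different labels to different places, and can put its acceptable steps at phases that the visiting runs do not have. Before one label expires, the runs are sorted by a new one. BFGS supplies the remaining ingredient: on a univariate quadratic it sends every run to the same point, where the construction can be inserted.

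## 2. The Line Search.

Fix $0\le c_1<c_2<1$. At an iterate $\bar x$ with search direction $\bar p$, the line search is applied to $h(t)=f(\bar x+t\bar p)-f(\bar x)$.

ASSUMPTION 2.1. *The function $h:\mathbf R_+\to\mathbf R$ is absolutely continuous on bounded intervals, vanishes at $0$, and has a right derivative $s<0$ there. Moreover, $h(t)\ge c_1st$ for all large $t$.*

The last requirement holds if $h$ is coercive, or if $c_1>0$ and $h$ is bounded below. The Armijo and weak Wolfe conditions at $t>0$ are, respectively,

$$
h(t)<c_1st,\qquad\qquad h'(t)\text{ exists and }h'(t)>c_2s .
$$

We call $t$ *long* if the first fails, *short* if the first holds and the second fails, and *acceptable* if both hold. This classification is the *outcome* of a trial at $t$.

ALGORITHM 2.2 (line search with initial step $\tau$).

```
α ← 0,  β ← +∞,  t ← τ
while t is not acceptable
    if t is long, β ← t;  otherwise α ← t
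    choose a new t in the bracket (α, β)
end
```

A *bracketing rule* chooses $t=\tau d$, where $d$ depends only on the sequence of earlier outcomes, in such a way that for some fixed $\lambda\in[1/2,1)$,

$$
t\ge\alpha/\lambda\ \text{ if }\beta=+\infty,\qquad \max\{t-\alpha,\beta-t\}\le\lambda(\beta-\alpha)\ \text{ otherwise.}
$$

*Bisection* takes $t=2\alpha$ in the first case and $t=(\alpha+\beta)/2$ in the second. With $\tau=1$ it is [LO08, Algorithm 2.6].

For any bracketing rule, the multipliers $d$ that can occur in the first $k$ trials form a finite set $D_k$. If the first trial is long, the bracket after $k$ trials has length at most $\tau\lambda^{k-1}$. The next lemma is essentially contained in [LO08, Theorem 2.7].

LEMMA 2.3. *Under Assumption 2.1, suppose that the search with a bracketing rule does not terminate. Then the brackets shrink to a point $z>0$ that is the limit of a strictly increasing sequence of short trials, and*

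$$
h(z)-h(t)>c_1s(z-t)\quad\text{for every short }t<z. \tag{2.4}
$$

*In particular, $h$ is not $C^1$ on any neighborhood of $z$.*

**Proof** All large steps are long and no sufficiently small step is. Hence eventually $0<\alpha<\beta<\infty$, and the brackets shrink to some $z>0$. Continuity gives $h(z)=c_1sz$. This implies (2.4), and also that the left endpoints, being short, never equal $z$. If $h$ were $C^1$ near $z$, then (2.4) would give $h'(z)\ge c_1s$, whereas the failure of the Wolfe condition would give $h'(z)\le c_2s<c_1s$. $\square$

## 3. Failure from a Random Initial Step.

THEOREM 3.1 (failure of the line search). *Fix $0\le c_1<c_2<1$, a bracketing rule, a Borel probability measure $\mu$ on $(0,\infty)$, and numbers $\epsilon\in(0,1)$ and $\kappa>0$. There is a differentiable function $h:\mathbf R_+\to\mathbf R$ such that*

(i) *$h(t)=-t$ near $0$, and $-1\le h'\le\kappa-c_1$ everywhere;*

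(ii) *$h$ is $C^\infty$ outside a compact null set $Z\subset(0,1/2)$;*

(iii) *$h(t)>-c_1t$ and $h'(t)=\kappa-c_1$ for $t\ge1/2$;*

(iv) *the set of initial steps for which Algorithm 2.2 never terminates has $\mu$-measure at least $1-\epsilon$.*

Taking $\kappa=1$ gives a coercive 1-Lipschitz function, whatever the value of $\epsilon$. We cannot take $\epsilon=0$ when $\mu$ has a positive density, because the first trial is then acceptable with positive probability [LO08, Lemma 2.4].

We prove the theorem in three stages. The first two do not involve $h$.

### 3.1. A Cantor set of targets.

For $0\le z<\tau$, the *ideal run* $R(\tau,z)$ is the infinite sequence of trials obtained by declaring each $t\le z$ short and each $t>z$ long. Its brackets satisfy $\alpha\le z<\beta$ and shrink to $z$. Consequently it has infinitely many long trials, and they decrease to $z$.

Fix integers $n_1,n_2,\ldots\ge2$. A *word* is a finite or infinite sequence $(j_1,j_2,\ldots)$ of integers with $0\le j_i<n_i$. We write $|w|$ for the length of a finite word $w$, and $wj$ for the word obtained by appending $j$.

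LEMMA 3.2. *There exist a compact null set $Z$, a point of $Z$ assigned to each infinite word, a Borel set $E$ with $\mu(E)\ge1-\epsilon/2$, integers $L_1,L_2,\ldots$, and compact intervals $V_w$ and $U_w$ for each nonempty finite word $w$, with $V_w\subset\operatorname{int}U_w$, such that:*

(a) *The intervals $U_w$ are disjoint from each other and from $Z$. Together with $Z$ they lie in a compact subinterval of $(0,1/2)$. Each point outside $Z$ has a neighborhood meeting only finitely many of them.*

*Furthermore, let $\tau\in E$, let $z$ be the point assigned to any infinite word $(j_1,j_2,\ldots)$, and put $w_i=(j_1,\ldots,j_i)$. Then in $R(\tau,z)$:*

(b) *Every short trial lies in $V_{w_i}$ for some $i$.*

(c) *No long trial lies in $Z$. If a long trial lies in $U_v$ with $|v|=i$, then $v=w_{i-1}j$ for some $j>j_i$.*

(d) *Any trial lying in some $U_v$ with $|v|=i$ is among the first $L_i$ trials.*

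**Proof** Start with an interval $[\tau_-,\tau_+]\subset(0,\infty)$ of measure at least $1-\epsilon/4$. At each level $i\ge1$ we discard from it two sets, each of measure at most $\epsilon2^{-i-3}$. What remains is $E$.

For the empty word, put $z_\emptyset=0$ and $T_\emptyset=(0,\min\{\tau_-,1/2\})$. Suppose that each word $u$ of length $i-1$ has been given an open interval $T_u$ with left endpoint $z_u$. We choose intervals

$$
V_{uj}=[a_{uj},z_{uj}]\subset T_u\qquad(0\le j<n_i),
$$

disjoint and ordered from left to right, by working downward from $j=n_i-1$. Pick $z_{uj}\in T_u$ to the left of the intervals already chosen. For every $\tau\in[\tau_-,\tau_+]$, the run $R(\tau,z_u)$ has a first trial in $(z_u,z_{uj}]$. The measure of the set of $\tau$ for which this trial is less than $a_{uj}$ tends to zero as $a_{uj}\downarrow z_u$. Choose $a_{uj}$ so close to $z_u$ that the union of these sets, over all $u$ and $j$, can serve as the first discarded set.

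For the remaining $\tau$, the runs $R(\tau,z_u)$ and $R(\tau,z_{uj})$ agree until they reach that trial. In the second run it is short, and all later short trials lie between it and $z_{uj}$. Thus

$$
\text{each short trial of }R(\tau,z_{uj})\text{ is a short trial of }R(\tau,z_u)\text{ or lies in }V_{uj}. \tag{3.3}
$$

Next choose $\delta_i>0$ so small that the *blocks*

$$
I_w=[a_w-\delta_i,\;z_w+\delta_i]\qquad(|w|=i)
$$

are disjoint and satisfy $I_{uj}\subset T_u$. Choose an integer $K_i\ge i$ with $\tau_+\lambda^{K_i-1}\le\delta_i$. Finally put $T_w=(z_w,z_w+\rho_i)$, where $0<\rho_i<\delta_i$. As $\rho_i\downarrow0$, the set

$$
\{\tau:\ \tau D_{K_i}\text{ meets some }T_w\text{ with }|w|=i\}
$$

decreases to the empty set. Choose $\rho_i$ so small that this can serve as the second discarded set, and that the intervals $T_w$ of level $i$ have total length at most $2^{-i}$. This completes level $i$.

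The set $Z=\bigcap_i\bigcup_{|w|=i}I_w$ is compact and null. To an infinite word we assign the unique point $z$ of $\bigcap_iI_{w_i}$; it belongs to every $T_{w_i}$. Each block $I_{wj}$ lies strictly to the right of $z_w$. We can therefore choose a compact interval $U_w\subset I_w$ that contains $V_w$ in its interior and lies strictly to the left of all the blocks $I_{wj}$. Property (a) follows from the nesting of the blocks.

Now fix $\tau\in E$ and an infinite word. No point of $\tau D_{K_i}$ lies in $(z_{w_i},z]\subset T_{w_i}$. Hence $R(\tau,z)$ and $R(\tau,z_{w_i})$ have the same first $K_i$ trials and outcomes. Since $K_i\to\infty$ and $R(\tau,0)$ has no short trials, (3.3) gives (b).

After those $K_i$ trials, the common bracket contains $z_{w_i}$ and has length at most $\delta_i$, so it lies in $I_{w_i}$. It follows that $R(\tau,z)$ never visits an interval $T_u$ with $|u|=i$ and $u\ne w_i$. A trial in $Z$ must therefore equal $z$, and so cannot be long. Likewise, a trial in $U_v$ with $|v|=i$ must have $v=w_{i-1}j$ for some $j$. If $j\le j_i$, then $U_v$ lies to the left of $z$. This proves (c).

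Finally, the intervals $U_v$ with $|v|=i$ are at positive distance from $Z$, while every trial after the $k$th is within $\tau_+\lambda^{k-1}$ of $z$. This gives (d). $\square$

The set $E$ works for all infinite words at once. We may therefore let the word depend on $\tau$.

### 3.2. Labels.

Choose an integer $q\ge2/\kappa$ and positive integers $N_i$ with

$$
\sum_{i\ge1}\frac{q+4}{N_i}\le\frac\epsilon2 .
$$

Put $n_i=N_i-q$ and $\eta_i=1/N_i$, and apply Lemma 3.2.

Dirichlet's theorem states that, given finitely many real numbers and a positive tolerance, there are arbitrarily large integers whose products with all those numbers are within the tolerance of integers. Hence there are arbitrarily large $\xi_i$ with

$$
\operatorname{dist}(\xi_i\ln d,\;N_i\mathbf Z)<\eta_i\quad\text{for all }d\in D_{L_i}. \tag{3.4}
$$

Take $\xi_i$ so large that, whenever $|w|=i$, every interval of the form $[l,\,le^{(q+1)/\xi_i}]$ meeting $V_w$ lies in $U_w$ and has length at most $\operatorname{dist}(U_w,Z)^2$.

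The *$i$th label* of $t>0$ is

$$
\theta_i(t)=(\xi_i\ln t+\gamma_i)\bmod N_i\ \in[0,N_i),
$$

where the offset $\gamma_i$ is chosen as follows. The intervals $[j+2\eta_i,\,j+1-2\eta_i]$, for $0\le j<n_i$, cover $[0,N_i)$ except for a set of length at most $q+4$. Averaging over $\gamma_i\in[0,N_i)$ shows that, for some offset, $\theta_i(\tau)$ misses these intervals with $\mu$-probability at most $(q+4)/N_i$. Fix such an offset.

Let $E'$ consist of those $\tau\in E$ for which, for every $i$, the label $\theta_i(\tau)$ lies in one of these intervals, say the one with index $j_i$. Then $\mu(E')\ge1-\epsilon$. For $\tau\in E'$, let $z(\tau)$ be the point assigned to $(j_1,j_2,\ldots)$. By (d) and (3.4), every trial $t$ of $R(\tau,z(\tau))$ satisfies

$$
t\in U_v,\ |v|=i\quad\Longrightarrow\quad j_i+\eta_i<\theta_i(t)<j_i+1-\eta_i . \tag{3.5}
$$

### 3.3. Construction of the function.

Let $w$ be a word of length $i$ with last entry $j$. The *teeth* of $w$ are those intervals

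$$
\{t>0:\ j\le\xi_i\ln t+\gamma_i-kN_i\le j+1+q\},\qquad k\in\mathbf Z,
$$

that meet $V_w$. There are finitely many, they lie in $U_w$, and they are disjoint because $q+1<N_i$. The *steep part* of a tooth is the subinterval on which $j+\eta_i\le\theta_i\le j+1$.

If $[l,r]$ is a tooth with steep part $[l',r']$, convexity of the exponential gives $r-r'\ge q(r'-l)$, and hence $\kappa(r-r')\ge2(r'-l)$. We can therefore choose a $C^\infty$ function $\varphi$ on the tooth that is negative in its interior, vanishes to infinite order at both ends, and satisfies

$$
-(1-c_1)\le\varphi'\le\kappa,\qquad \varphi'=-(1-c_1)\ \text{ on }[l',r'].
$$

Indeed, the descent up to $r'$ is at most $r'-l$, and the rest of the tooth allows twice that much ascent.

Add one *initial tooth* $[0,r]$, to the left of $Z$ and of all the $U_w$. On it choose a smooth $\varphi$ with the same derivative bounds, negative in the interior, equal to $-(1-c_1)t$ near $0$, and vanishing to infinite order at $r$. Outside the teeth put $\varphi=0$.

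By (a), the function $\varphi$ is $C^\infty$ off $Z$. Outside the initial tooth, the choice of $\xi_i$ gives $|\varphi(t)|\le\operatorname{dist}(t,Z)^2$. Thus $\varphi$ is also differentiable on $Z$, with derivative zero.

By (a) again, the union $F$ of $Z$ and all the teeth is a compact subset of $[0,1/2)$. Choose a $C^\infty$ function $\psi\ge0$ on $\mathbf R_+$ whose zero set is $F$, with $-(1-c_1)\le\psi'\le\kappa$ and with $\psi'=\kappa$ on $[1/2,\infty)$. For instance, take a small multiple of a nonnegative smooth function with zero set $F\cup[\max F,\infty)$, and add a smooth ramp starting at $\max F$. Define

$$
h(t)=-c_1t+\varphi(t)+\psi(t).
$$

**Proof of Theorem 3.1** At each point at least one of $\varphi'$ and $\psi'$ vanishes, so (i), (ii) and (iii) hold. In particular $s=-1$.

Let $\tau\in E'$. We check that every trial $t$ of $R(\tau,z(\tau))$ has, for the function $h$, the outcome declared in the ideal run.

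If $t$ is declared short, then $t\in V_{w_i}$ for some $i$, by (b). By (3.5), it lies in the steep part of a tooth of $w_i$. Hence $h(t)<-c_1t$ and $h'(t)=-1<-c_2$, so $t$ is short.

If $t$ is declared long, then it lies to the right of the initial tooth, and $t\notin Z$ by (c). Suppose it lies in a tooth of a word $v$ of length $i$. By (c), the last entry $j$ of $v$ exceeds $j_i$, so (3.5) gives $0<\theta_i(t)<j$. But $j+1+q\le N_i$, so every label on that tooth belongs to $[j,N_i)\cup\{0\}$. This contradiction shows that $t\notin F$. Hence $h(t)>-c_1t$, and $t$ is long.

By induction on the number of trials, the actual search coincides with the ideal run, which is infinite. $\square$

All the inequalities deciding these outcomes are strict, so the theorem does not depend on how the two tests treat ties.

## 4. Almost Sure Breakdown of BFGS.

Let $f:\mathbf R\to\mathbf R$ be differentiable. Given $x_k$ and $H_k>0$, BFGS stops if $f'(x_k)=0$. Otherwise it applies Algorithm 2.2, with initial step 1, along $p_k=-H_kf'(x_k)$. If a step $t_k$ is accepted, then

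$$
x_{k+1}=x_k+t_kp_k,\qquad H_{k+1}=\frac{x_{k+1}-x_k}{f'(x_{k+1})-f'(x_k)},
$$

and $H_{k+1}>0$ by the Wolfe condition. A run *hangs* if one of its line searches does not terminate. The points it *examines* are $x_0$ and all its trial points $x_k+tp_k$.

THEOREM 4.1 (breakdown of BFGS). *Let $0<c_1<c_2<1$ with $c_1<1/2$. Fix a bracketing rule and a Borel probability measure $\nu$ on $\mathbf R\times(0,\infty)$. There is a differentiable function $f:\mathbf R\to\mathbf R$ on which BFGS hangs for $\nu$-almost every $(x_0,H_0)$. It is $C^\infty$ outside a compact null set and satisfies (1.1), with $m$ and $M$ depending only on $c_1$.*

If $\nu$ has a positive density, the exceptional set is Lebesgue null. One function then defeats every absolutely continuous initialization. We begin the proof by inserting the function of Section 3 into a quadratic.

LEMMA 4.2. *There are positive constants $m$ and $M$, depending only on $c_1$, with the following property. For any $h$ given by Theorem 3.1 with $\kappa=c_1/2$, there is a differentiable function $g:\mathbf R\to\mathbf R$, of class $C^\infty$ off $Z$, such that*

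$$
g=h\text{ on }[0,1],\qquad g\ge h\text{ on }[1,\infty),\qquad g(x)=x^2/2\text{ for }|x|\ge4,
$$

$$
g'(x)=x-2\text{ near }2,\qquad 2m\le \frac{g'(x)}{x-2}\le \frac M2\text{ for }x\ne2 .
$$

**Proof** Independently of $h$, fix a smooth function $G$ on $\mathbf R\setminus(0,1)$ having the sign of $x-2$. We require it to equal $-1$ near $0$, $-c_1/2$ near $1$, $x-2$ near $2$, and $x$ for $|x|\ge4$, and to satisfy

$$
G\ge-c_1/2\text{ on }[1,2],\qquad\int_{-4}^0G=-8,\qquad\int_1^4G=8 .
$$

Fix also a smooth $\chi\ge0$, supported in $(3,4)$, with integral 1. Define $g$ by $g(0)=0$, with $g'=h'$ on $[0,1]$ and $g'=G-h(1)\chi$ elsewhere. Then $g(\pm4)=8$. Since $0<-h(1)\le1$, we have $g'\ge-c_1/2=h'$ on $[1,\infty)$.

On $[0,1]$, the ratio $g'(x)/(x-2)$ lies in $[c_1/4,1]$. Elsewhere it lies between $G/(x-2)$ and $(G+\chi)/(x-2)$. These two fixed functions are positive and continuous, with limit 1 at $2$ and at $\pm\infty$. The bounds follow. $\square$

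On $\mathbf R_+$, the functions $g$ and $h$ give every trial the same outcome.

Call a function $f$ *admissible with center $y$* if it is differentiable, is $C^\infty$ outside a compact null set, equals $f(y)+(x-y)^2/2$ near $y$, and has all the ratios $f'(x)/(x-y)$ in a compact subset of $(m,M)$. Since $2m\le1\le M/2$, the function $x^2/2$ is admissible.

LEMMA 4.3. *Let $0<c_1<1/2$. On an admissible function with center $y$, every run either hangs or stops at $y$. In both cases the examined points do not accumulate at $y$.*

**Proof** Suppose a run has infinitely many iterates. If $\lim f(x_k)>f(y)$, then $|x_k-y|$ and $|f'(x_k)|$ are bounded away from zero. The Armijo condition gives

$$
c_1\sum_k|f'(x_k)|\,|x_{k+1}-x_k|<\infty ,
$$

so $x_k$ converges to a point other than $y$. The derivatives $f'(x_k)$ then eventually have one sign, and the Wolfe condition forces $|f'(x_{k+1})|<c_2|f'(x_k)|$. This is a contradiction.

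Therefore $x_k\to y$. Two consecutive iterates eventually lie where $f$ is quadratic, and the update gives $H_k=1$. The next trial point is $y$, which is accepted because $c_1<1/2$. The run stops, again a contradiction.

A run that stops examines finitely many points. In a run that hangs, Lemma 2.3 shows that the examined points converge to a point near which $f$ is not $C^1$. That point is not $y$. $\square$

**Proof of Theorem 4.1** We construct admissible functions $f_i$ with centers $y_i$, starting from $f_0(x)=x^2/2$ and $y_0=0$. Let $A_i$ be the set of initial data for which the run on $f_i$ hangs, and put $\epsilon_i=2^{-i-1}$.

*The modification.* Given $f_i$, choose $r_i>0$ so small that $f_i$ is quadratic on $[y_i-r_i,y_i+r_i]$ and the event

$$
B_i=\{\text{the run on }f_i\text{ examines no }x\text{ with }0<|x-y_i|\le r_i\}
$$

has probability at least $1-\epsilon_i$. This is possible by Lemma 4.3. Choose $\sigma_i>0$ with

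$$
4\sigma_i\le r_i,\qquad\sigma_i<c_2mr_i,\qquad 4\sigma_i\le\sigma_{i-1}\ \ (i\ge1).
$$

For a function $g_i$ from Lemma 4.2, to be specified below, put

$$
f_{i+1}(x)=f_i(y_i)+\sigma_i^2\,g_i\Big(\frac{x-y_i}{\sigma_i}\Big)\qquad(|x-y_i|\le r_i),
$$

and put $f_{i+1}=f_i$ elsewhere. The two functions differ only inside $J_i=[y_i-4\sigma_i,y_i+4\sigma_i]$. Whichever $g_i$ we use,

$$
f_{i+1}(y_i)=f_i(y_i),\qquad f_{i+1}'(y_i)=-\sigma_i. \tag{4.4}
$$

Set $y_{i+1}=y_i+2\sigma_i$. For $|x-y_i|\le r_i$, the ratio $f'_{i+1}(x)/(x-y_{i+1})$ lies in $[2m,M/2]$. Elsewhere it is the old ratio times $(x-y_i)/(x-y_{i+1})$, a factor tending uniformly to 1 as $\sigma_i\to0$. We may thus fix $\sigma_i$ so small that $f_{i+1}$ is admissible with center $y_{i+1}$ for every choice of $g_i$.

*Runs that already hang.* On $A_i\cap B_i$, the only point of $J_i$ that can be examined is $y_i$. It can occur only as a long trial, since otherwise the run on $f_i$ would stop there. Whether a trial is long depends only on the function value at the trial point. Hence these runs are unaffected by any modification inside $J_i$ that preserves the value at $y_i$.

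*Runs that stop.* On $B_i\setminus A_i$, the same argument shows that the run on $f_{i+1}$ follows the old run up to its final trial, at $y_i$. That trial still satisfies the Armijo condition, by (4.4). It also satisfies the Wolfe condition, because the preceding iterate $x$ has

$$
c_2|f_i'(x)|\ge c_2mr_i>\sigma_i .
$$

Thus $y_i$ is an iterate of the new run. (If $x_0=y_i$, this is immediate.) By (4.4), the accompanying inverse Hessian approximation $H>0$ does not depend on $g_i$.

The next direction is $H\sigma_i$, and the next line search objective is $t\mapsto\sigma_i^2g_i(Ht)$. This search has the same outcomes as the search on $g_i$ with initial step $H$. Let $\mu_i$ be the distribution of $H$ conditional on $B_i\setminus A_i$, or any distribution if that event is null. Choose $g_i$ by applying Theorem 3.1, with $\mu_i$, $\epsilon_i$ and $\kappa=c_1/2$, followed by Lemma 4.2. Then

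$$
\nu(A_{i+1})\ge\nu(B_i)-\epsilon_i\ge1-2\epsilon_i . \tag{4.5}
$$

*The limit.* We have $J_{i+1}\subset J_i\setminus\{y_i\}$, and these intervals shrink to a point $x_*$. Since $|f_{i+1}-f_i|=O(\sigma_i^2)$ uniformly, the functions $f_i$ converge uniformly to a function $f$. Near any point other than $x_*$, the sequence is eventually constant. Hence $f$ is differentiable there and satisfies (1.1), which in turn gives $f'(x_*)=0$. The rescaled sets $Z$, together with $x_*$, form a compact null set outside which $f$ is $C^\infty$.

Finally, $f=f_i$ outside $J_i$, and $f(y_i)=f_i(y_i)$. The run on $f$ therefore hangs on $A_i\cap B_i$. By (4.5), this event has probability at least $1-2\epsilon_{i-1}-\epsilon_i$, which tends to 1. $\square$

A single modification suffices for a high probability result when there is no sufficient decrease requirement.

COROLLARY 4.6 (zero Armijo parameter). *Let $0=c_1<c_2<1$. For every bracketing rule, distribution $\nu$ and $\epsilon\in(0,1)$, there is a coercive, locally Lipschitz, differentiable function on $\mathbf R$ on which, with probability at least $1-\epsilon$, one of the first three line searches of BFGS never terminates.*

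**Proof** On $x^2/2$, every run stops at $0$ within two iterations. Perform the step $i=0$ above with $\epsilon_0=\epsilon/2$ and $\sigma_0<\min\{1/4,c_2\}\,r_0$. Take $h$ from Theorem 3.1 with $\kappa=1$, and let $g_0$ be any extension of $h|_{[0,1]}$ that is smooth off $Z$, positive on $[1,\infty)$, and equal to $x^2/2$ for $|x|\ge4$. The proof of (4.5) does not require $f_1$ to be admissible, and applies as before. $\square$

The example also extends to several variables and to other quasi-Newton updates, although the minimizer is then no longer unique.

COROLLARY 4.7 (secant methods). *Take $c_1$, $c_2$ and the bracketing rule as in Theorem 4.1. Consider a quasi-Newton method on $\mathbf R^n$ that uses this line search and whose inverse Hessian approximations are positive definite and satisfy the secant equation. For every distribution of $(x_0,H_0)$, there is a differentiable, locally Lipschitz function, bounded below, on which the method hangs almost surely. If the distribution is supported on a compact set of pairs with $H_0$ positive definite, the function can be taken to be coercive.*

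**Proof** Let $e$ be the first coordinate vector. Apply Theorem 4.1 to the distribution of $(e^Tx_0,\,e^TH_0e)$, and consider $x\mapsto f(e^Tx)$. The secant equation reads

$$
H_{k+1}e=\frac{x_{k+1}-x_k}{f'(e^Tx_{k+1})-f'(e^Tx_k)} .
$$

Thus $(e^Tx_k,\,e^TH_ke)$ follows the univariate iteration, which proves the first claim.

The same equation shows that all trial points lie on the line $x_0+\mathbf RH_0e$. Since $f$ is coercive, for compactly supported initial data the iterates and short trials all lie in a fixed ball $\|x\|\le r$. Adding $\max\{0,\|x\|-r\}^2$ changes no outcome, because long trials remain long. $\square$

## 5. What Randomization Can Achieve.

### 5.1. Countably many irregular points.

A locally Lipschitz function is *regular* at a point if its directional derivatives there exist and equal its Clarke directional derivatives [Cla83]. The next result shows that, for bisection and a measure $\mu$ with a density, the set $Z$ in Theorem 3.1 has to be uncountable.

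PROPOSITION 5.1. *Let $h$ satisfy Assumption 2.1, be locally Lipschitz, and be regular outside a countable set. Then bisection terminates for almost every initial step.*

**Proof** For almost every $\tau$, the function $h$ is differentiable at all positive dyadic multiples of $\tau$. If the search fails for such a $\tau$, then $h$ is not regular at the limit $z$. Indeed, as in the semismooth argument of [LO08], the short trials make the Clarke derivative in direction $-1$ at least $-c_2s$, whereas (2.4) bounds the ordinary one by $-c_1s$.

It remains to show that, for fixed $z>0$, the set $E$ of initial steps whose search is infinite with limit $z$ is null. Otherwise $E$ has a density point $\tau_0$ with $z/\tau_0$ not dyadic. For large $k$, put $l=\lfloor2^kz/\tau_0\rfloor\ge1$ and

$$
Q_k=\Big(\frac{2^kz}{l+1},\frac{2^kz}{l}\Big).
$$

These intervals contain $\tau_0$ and shrink to it. For $\tau\in E\cap Q_k$, the bracket of length $\tau2^{-k}$ contains $z$, so its left endpoint is $\tau l2^{-k}$. This point is therefore short.

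The linear map $\tau\mapsto\tau l2^{-k}$ takes $Q_k$ onto $(z-z/(l+1),\,z)$, so the proportion of short points in the latter interval tends to 1. Pick a short point $t_k$ in its left half. Integrating the locally bounded function $h'$ gives

$$
h(z)-h(t_k)\le(c_2s+o(1))(z-t_k),
$$

contrary to (2.4). $\square$

### 5.2. Random trial points.

A small change to the algorithm removes the failure. The *uniform search* doubles the step until $\beta$ is finite, and thereafter draws each trial afresh from the uniform distribution on $(\alpha,\beta)$. Sampling a segment to find a point with a suitable derivative is the idea behind the randomized line search of Zhang et al. [ZLJ+20]; see also [KL22, Section 3].

PROPOSITION 5.2. *If $h$ is locally Lipschitz and satisfies Assumption 2.1, then the uniform search terminates almost surely, from every initial step.*

**Proof** The doubling phase is finite. Let $L$ be a Lipschitz constant for $h$ on the first finite bracket, and put $\phi(t)=h(t)-c_1st$. For any finite bracket, $\phi(\alpha)\le0\le\phi(\beta)$. Each component $(a,b)$ of $\{t\in(\alpha,\beta):\phi(t)<0\}$ therefore has $\phi(a)\le0=\phi(b)$, so the integral of $\phi'$ over this set is nonnegative.

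Let $\ell_S$ and $\ell_A$ be the measures of the short and acceptable points in the bracket. Then

$$
(c_2-c_1)|s|\,\ell_S\le(L+c_1|s|)\,\ell_A .
$$

Thus each random trial is at most $C=(L+c_1|s|)/((c_2-c_1)|s|)$ times as likely to be short as to be acceptable. At most one trial is accepted, so the expected number of short random trials is at most $C$.

On the other hand, each trial falls in the middle half of its bracket with conditional probability $1/2$. In an infinite search the brackets therefore almost surely shrink to a point, and the proof of Lemma 2.3 then yields infinitely many short trials. Hence an infinite search has probability zero. $\square$

### 5.3. Absolutely continuous functions.

The Lipschitz hypothesis in Proposition 5.2 cannot be dropped. Consider any randomized search that receives no information about $h$ except the outcomes of its trials. Suppose that, when all $t<1$ are declared short and all $t\ge1$ long, its trials converge to 1 almost surely. The uniform search has this property, as does any bracketing rule with a random initial step.

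PROPOSITION 5.3. *For every such search and every $\epsilon>0$, there is a bounded function satisfying Assumption 2.1 on which the search fails to terminate with probability at least $1-\epsilon$.*

**Proof** Put $a_i=1-2^{-i}$ for $i\ge0$. In the run just described, the trials almost surely do not accumulate at $a_i$. For $i\ge1$, we can thus choose $\delta_i\in(0,2^{-i})$ so that $(a_i-\delta_i,a_i)$ is visited with probability at most $\epsilon2^{-i}$.

Let $P$ be smooth and nondecreasing on $[0,1)$, with $P(0)=0$, with $P(a_i)=a_{i-1}$ for $i\ge1$, and with $P'=0$ outside these intervals. Then $P(t)<t$ on $(0,1)$, and $\int_0^1P'=1$. Put $h(t)=-t+(1-c_1)P(t)$ for $t<1$, and $h(t)=-c_1$ for $t\ge1$. This function satisfies Assumption 2.1. Every $t\ge1$ is long, and every $t\in(0,1)$ outside the chosen intervals is short. $\square$

## 6. Open Questions.

Theorem 3.1 uses the fact that the first $k$ trials are multiples of $\tau$ by numbers from a finite set. This is not so for line searches that interpolate function values and derivatives, such as that of Moré and Thuente [MT94]. We do not know whether a weak Wolfe search based on safeguarded interpolation can be defeated in the same way.

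We also leave open whether Corollary 4.6 holds with probability one, and whether Theorem 4.1 has an analogue in two or more variables for a coercive function with a single stationary point. In both cases, what our argument lacks is a substitute for Lemma 4.3, which controls the runs that survive each modification.
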